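\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[The EPI for hidden ferromagnets and gradient fields]{The Entropy Power Inequality for Hidden Ferromagnets and Convex Gradient Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Madiman, Melbourne and Roberto showed that log-supermodular summands satisfy an entropy power inequality in which each summand is conditioned on all the others. We remove the conditioning for two classes of real log-supermodular summands with finite variances and entropies. This gives Shannon's inequality in its original form, for any number of summands and any strength of coupling. The first class consists of the observations of a ferromagnetic spin system through independent channels with monotone likelihood ratios. The second consists of the vectors having the copula of a log-concave, log-$L^\natural$-concave density, such as a convex gradient field, together with their lattice analogues. The proof builds an order-preserving transport map from stopped Brownian observations. We do not settle the case of a general log-supermodular density.
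\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

For a real random variable $X$ with density $p$, write
$$
h(X)=-\int p\log p,\qquad N(X)=e^{2h(X)}
$$
for its {\it entropy} and {\it entropy power}. The entropy power inequality (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59} asserts that independent random variables satisfy
\begin{equation}\label{eq:EPI}
N(X_1+\dots+X_n)\ \geq\ N(X_1)+\dots+N(X_n).
\end{equation}
With variances in place of entropy powers, this inequality needs only nonnegative correlations. One is therefore led to ask which kinds of positive dependence preserve \eqref{eq:EPI}.

Entropies of dependent sums were studied by Carlen and Soffer \cite{CS91}. Takano \cite{Tak96}, Johnson \cite{Joh04} and Rioul \cite{Rio11} obtained EPIs under conditions imposed on all Gaussian perturbations of the summands. Aras and Courtade \cite{AC22} treated arbitrary pairs, with a correction depending on their mutual information. The work closest to ours is that of Madiman, Melbourne and Roberto \cite{MMR25} (see also \cite{MMR25b}), who found a hypothesis that can be read off the joint density. They proved that if this density is log-supermodular, then
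\begin{equation}\label{eq:MMR}
N(X_1+\dots+X_n)\ \geq\ \sum_{i=1}^n e^{2h(X_i|X_j,\,j\neq i)} .
\end{equation}
The right side of \eqref{eq:MMR} can tend to zero as the coupling grows, even when the marginals are fixed.

Our purpose is to prove \eqref{eq:EPI} itself for two basic families of log-supermodular laws, at every coupling strength. The first is generated by ferromagnetic spin systems.

\begin{thm}\label{thm:ising}
Let $\sigma\in\{-1,1\}^n$ have a log-supermodular law. Given $\sigma$, let $X_1,\dots,X_n$ be independent real random variables, where $X_i$ has density $q_i^{\pm}$ when $\sigma_i=\pm1$. Assume that the likelihood ratios are monotone:
\begin{equation}\label{eq:MLR}
q_i^+(x)\,q_i^-(y)\leq q_i^+(y)\,q_i^-(x)\qquad\text{for } x<y .
\end{equation}
If each $X_i$ has finite variance and finite entropy, then \eqref{eq:EPI} holds.
\end{thm}

This covers the ferromagnetic Ising model on any finite graph, at any temperature and with any external fields. In particular it covers two-state hidden Markov models with positively correlated states, and mixtures of two product laws, subject to \eqref{eq:MLR}. The densities $q_i^\pm$ need not be smooth or log-concave.

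The theorem is sharp at both ends of the temperature range. Independent Gaussians give equality. At the other end, let $X_i=M\sigma_0+Z_i$, with a single fair spin $\sigma_0$ and independent standard Gaussians $Z_i$. As $M\to\infty$ both sides of \eqref{eq:EPI} tend to $8\pi e\,n$, while for $n\geq2$ the right side of \eqref{eq:MMR} tends to $2\pi e\,n$. A proof of \eqref{eq:EPI} must thus recover all of the information that \eqref{eq:MMR} discards.

The second family includes the Gibbs measures with weight
\begin{equation}\label{eq:gradient}
\exp\Big(-\sum_{i<j}W_{ij}(x_i-x_j)-\sum_i W_i(x_i)\Big),\qquad W_{ij},W_i\colon\R\to\R\cup\{+\infty\}\ \text{convex},
\end{equation}
on $\R^n$ or on $\Z^n$. Examples are Ginzburg--Landau fields, uniform measures on order polytopes, solid-on-solid and discrete Gaussian models, and random Lipschitz functions. These weights are {\it log-$L^\natural$-concave}, a notion from discrete convex analysis \cite{Mur03,RSTU} that we recall in Definition \ref{def:Lnat}.

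\begin{thm}\label{thm:gradient}
Let $V$ be a random vector of one of the following kinds:
\begin{enumerate}
\item[(a)] $V$ has a log-concave and log-$L^\natural$-concave density on $\R^n$;
\item[(b)] $V=\theta+\eta$, where $\theta$ has a log-$L^\natural$-concave law on $\Z^n$, and $\eta$ is independent of $\theta$ and is either uniform on $[0,1]^n$ or Gaussian with a nonsingular diagonal covariance.
\end{enumerate}
Let $X_i=g_i(V_i)$, where the $g_i$ are any strictly increasing functions such that each $X_i$ has a density, finite variance and finite entropy. Then \eqref{eq:EPI} holds.
\end{thm}

The hypothesis here constrains only the copula of $X$. Within this class, the right sides of \eqref{eq:EPI} and \eqref{eq:MMR} can differ by an arbitrarily large factor.

In both theorems we prove more. For every $C^1$ function $f$ whose partial derivatives lie between two positive constants,
\begin{equation}\label{eq:nonlinear}
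N(f(X))\ \geq\ \sum_{i=1}^n e^{2\E\log\partial_if(X)}\,N(X_i).
\end{equation}

The idea of the proof is as follows. Each hidden variable is observed in Brownian noise, as in the proof of the EPI by Verd\'u and Guo \cite{VG06} and in Eldan's stochastic localization \cite{Eld13}. In the manner of Kim and Milman \cite{KM12}, we replace the observation process by a deterministic flow with the same one-time laws. The FKG inequality makes this flow order-preserving, so it can be used in Rioul's transport proof of the EPI \cite{Rio17}. Each pair of coordinates then contributes a gain, which is a posterior covariance, and a loss, which is the rate at which one observation reveals the other hidden variable. For the two families above, the gain dominates the loss at every instant.

General channels are reached by stopping the observations at random times, through a Skorokhod embedding. That binary experiments can be realized in this way is known; see Morris and Strack \cite{MS19}. What we add is that stopping preserves the monotonicity of the flow, and that the gain and the loss of a pair switch off at the same moment.

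Section \ref{sec:notn} introduces a deficit that depends only on the copula. Section \ref{sec:flow} bounds this deficit by means of an order-preserving flow. Section \ref{sec:main} constructs the flow and proves a quantitative EPI, with an explicit remainder, for observations of any finitely supported log-supermodular vector. Section \ref{sec:marginal} shows that the remainder is nonnegative for our two families and deduces the theorems. Section \ref{sec:final} discusses the hypotheses and related work.

\section{Notation and definitions}
\label{sec:notn}

Throughout, $\lambda=(\lambda_1,\dots,\lambda_n)$ has positive entries with $\sum_i\lambda_i^2=1$, and $Z$ is a standard Gaussian vector in $\R^n$. We put $\one=(1,\dots,1)$. The letters $H$ and $I$ denote discrete entropy and mutual information. A real random variable without a density has $h=-\infty$.

A function $p\geq0$ on $\R^n$ is {\it log-supermodular} if $p(x)p(y)\leq p(x\wedge y)p(x\vee y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. We use two classical facts about finitely supported mass functions. Both follow from the four functions theorem \cite{AD78}, so strict positivity is not needed.
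\begin{itemize}
\item The FKG inequality \cite{FKG71}: under a log-supermodular law, nondecreasing functions have nonnegative covariance.
\item Holley's inequality \cite{Hol74}: if $p(x)q(y)\leq p(x\wedge y)q(x\vee y)$ for all $x,y$, then $\E_p\varphi\leq\E_q\varphi$ for all nondecreasing $\varphi$.
\end{itemize}

We also use the change of variables formula for monotone maps of the line. Let $U$ have density $p$ and let $g$ be strictly increasing, not necessarily continuous. Then $g(U)$ has a density $q$ if and only if $g'(U)>0$ almost surely, and in that case
\begin{equation}\label{eq:cov}
q(g(U))\,g'(U)=p(U)\qquad\text{almost surely}.
\end{equation}

If $V$ has continuous marginal distribution functions $F_i$, its {\it copula} is the law of $(F_i(V_i))_{i}$. The copula is unchanged by strictly increasing maps of the coordinates. A vector with the same copula and with marginal quantile functions $Q_i$ is distributed as $(Q_i(F_i(V_i)))_i$.

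\begin{defn}
For a random vector $V$ with continuous marginal distribution functions, set
\begin{equation}\label{eq:delta}
\delta_\lambda(V)=\inf_{X,f}\Big\{h(f(X))-\sum_{i=1}^n\lambda_i^2\Big(h(X_i)+\E\log\frac{\partial_if(X)}{\lambda_i}\Big)\Big\}.
\end{equation}
Here $X$ runs over the vectors with the same copula as $V$ whose coordinates have densities, finite variances and finite entropies, and $f$ runs over the $C^1$ functions whose partial derivatives lie between two positive constants.
\end{defn}

\begin{lem}\label{lem:delta}
{\rm(i)} If $\delta_\lambda(V)\geq0$ for every $\lambda$, then \eqref{eq:nonlinear} holds for all $X$ and $f$ as above. In particular \eqref{eq:EPI} holds.

{\rm(ii)} If $V^k\to V$ in law, and all these vectors have continuous marginal distribution functions, then $\delta_\lambda(V)\geq\limsup_k\delta_\lambda(V^k)$.
\end{lem}

\begin{proof}
For (i), take $\lambda_i^2$ proportional to $e^{2\E\log\partial_if(X)}N(X_i)$.

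For (ii), fix $X$ and $f$ admissible for $V$. Let $X^k$ have the copula of $V^k$ and the marginals of $X$. The marginal distribution functions of $V^k$ converge uniformly, so the copulas converge. Since quantile functions have at most countably many discontinuities, $X^k\to X$ in law. Hence $\E\log\partial_if(X^k)\to\E\log\partial_if(X)$.

The variables $f(X^k)^2$ are uniformly integrable, because $f$ is Lipschitz and the marginals are fixed. So $f(X^k)\to f(X)$ in law, with convergence of second moments. Lower semicontinuity of relative entropy with respect to the standard Gaussian now gives $h(f(X))\geq\limsup_kh(f(X^k))$.
\end{proof}

\section{Entropy inequalities along order-preserving flows}
\label{sec:flow}

We begin with a version of Rioul's argument \cite{Rio17} for maps that need not act coordinate by coordinate.

\begin{prop}\label{prop:transport}
Let $\Phi\colon\R^n\to\R^n$ be $C^1$, and suppose that $w(z)=D\Phi(z)\lambda$ has positive entries for all $z$. Assume that each $\log w_i(Z)$ has integrable negative part, and that the coordinates of $V=\Phi(Z)$ have positive densities and finite entropies. Then
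\begin{equation}\label{eq:transport}
\delta_\lambda(V)\ \geq\ h(Z_1)+\sum_{i=1}^n\lambda_i^2\Big(\E\log\frac{w_i(Z)}{\lambda_i}-h(V_i)\Big).
\end{equation}
\end{prop}

\begin{proof}
Let $X$ and $f$ be as in \eqref{eq:delta}. We may take $X_i=g_i(V_i)$ with $g_i=Q_i\circ F_i$ strictly increasing. By \eqref{eq:cov}, $\log g_i'(V_i)$ is integrable, with mean $h(X_i)-h(V_i)$.

Write $Z=G\lambda+Z^\perp$, where $G=\langle\lambda,Z\rangle$ is standard Gaussian and independent of $Z^\perp$. For fixed $Z^\perp$, each $V_i$ is a strictly increasing function of $G$, with derivative $w_i$. Therefore $f(X)$ is a strictly increasing function of $G$, and almost surely its derivative is
$$
\sum_i\partial_if(X)\,g_i'(V_i)\,w_i(Z)>0 .
$$
Apply \eqref{eq:cov} conditionally on $Z^\perp$, and then the concavity of the logarithm:
\begin{align*}
h(f(X))\geq h(f(X)|Z^\perp)&=h(G)+\E\log\sum_i\partial_if(X)\,g_i'(V_i)\,w_i(Z)\\
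&\geq h(G)+\sum_i\lambda_i^2\,\E\log\frac{\partial_if(X)\,g_i'(V_i)\,w_i(Z)}{\lambda_i^2}.
\end{align*}
This rearranges to \eqref{eq:transport}.
\end{proof}

The map $\Phi$ will come from a flow. Call a vector field $K(t,x)$, $t\in[t_0,t_1]$, {\it regular} if it is Borel in $t$ and $C^2$ in $x$, and if $K$ and its first two spatial derivatives are $O(1+|x|)$ uniformly in $t$. Such a field generates a $C^1$ flow $\Psi_t$ with $\Psi_{t_0}=\mathrm{id}$.

We say that a process $Y(t)$ with bounded first moments {\it has velocity} $K$ if
\begin{equation}\label{eq:continuity}
\E\varphi(Y(t))-\E\varphi(Y(t_0))=\int_{t_0}^t\E\big\langle K(u,Y(u)),\nabla\varphi(Y(u))\big\rangle\,du
\end{equation}
for all $t$ and all $\varphi\in C_c^\infty$. If $K$ is regular, then $\Psi_t(Y(t_0))$ has the law of $Y(t)$, by the representation formula for the continuity equation \cite[Proposition 8.1.8]{AGS08}.

In dimension one we have $\log\Psi_{t_1}'=\int_{t_0}^{t_1} K'(t,\Psi_t)\,dt$. So if $h(Y(t_0))$ is finite, \eqref{eq:cov} gives
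\begin{equation}\label{eq:1d}
h(Y(t_1))-h(Y(t_0))=\int_{t_0}^{t_1}\E K'(t,Y(t))\,dt .
\end{equation}
In higher dimension we use the following estimate.

\begin{lem}\label{lem:coop}
Let $K$ be regular, with $\partial_jK_i\geq0$ for $i\neq j$. Let $w(t)=D\Psi_t(x)w(t_0)$, where $w(t_0)$ has positive entries. Then
\begin{equation}\label{eq:positive}
w_i(t)\geq w_i(t_0)\exp\int_{t_0}^t\partial_iK_i\,du>0,
\end{equation}
and for almost every $t$,
\begin{equation}\label{eq:coop}
\frac{d}{dt}\sum_i\lambda_i^2\log w_i\ \geq\ \sum_i\lambda_i^2\,\partial_iK_i+\sum_{i\neq j}\lambda_i\lambda_j\sqrt{\partial_jK_i\;\partial_iK_j}.
\end{equation}
The derivatives of $K$ are evaluated along the trajectory of $x$, and the last sum is over ordered pairs.
\end{lem}

\begin{proof}
We have $\dot w_i=\sum_j(\partial_jK_i)w_j$. As long as all entries of $w$ are positive, $\dot w_i\geq(\partial_iK_i)w_i$. Hence no entry can reach zero, and \eqref{eq:positive} holds. The pair $\{i,j\}$ contributes
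$$
\lambda_i^2\,\partial_jK_i\,\frac{w_j}{w_i}+\lambda_j^2\,\partial_iK_j\,\frac{w_i}{w_j}
$$
to the left side of \eqref{eq:coop}, and the arithmetic-geometric mean inequality finishes the proof.
\end{proof}

\section{A quantitative EPI via stopped Brownian observations}
\label{sec:main}

In this section $\theta\in\R^n$ has a finitely supported log-supermodular law $\mu$. For $x\in\R^n$ and $s\in[0,\infty)^n$, define the {\it tilt}
\begin{equation}\label{eq:tilt}
\mu_{x,s}(\vartheta)=\frac{\mu(\vartheta)}{L(x,s)}\exp\sum_i\Big(x_i\vartheta_i-\frac{s_i\vartheta_i^2}{2}\Big),
\end{equation}
where $L(x,s)$ is the normalizing constant. Every tilt is log-supermodular, so by the FKG inequality its covariance matrix has nonnegative entries.

Let $B_1,\dots,B_n$ be standard Brownian motions, with $\theta,Z,B_1,\dots,B_n$ independent, and set $\xi_i(r)=r\theta_i+B_i(r)$. Let $\tau_i$ be a bounded stopping time for the path $\xi_i$. We assume that each index $i$ is of one of two types:
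\begin{enumerate}
\item[(G)] $\tau_i$ is deterministic;
\item[(B)] $\theta_i\in\{-1,1\}$, and the stopped path $\xi_i(\cdot\wedge\tau_i)$ is bounded by a constant.
\end{enumerate}
Fix $\varepsilon>0$, and a constant $T$ with $\tau_i\leq\lambda_i^2T$ for all $i$. For $0\leq t\leq T$, put
$$
r_i(t)=(\lambda_i^2t)\wedge\tau_i,\qquad A_i(t)=\one_{\{\lambda_i^2t<\tau_i\}},\qquad Y_i(t)=\varepsilon\theta_i+\sqrt\varepsilon Z_i+\xi_i(r_i(t)).
$$
Thus coordinate $i$ is observed at rate $\lambda_i^2$ for as long as $A_i=1$. The terms in $\varepsilon$ serve only to make densities smooth.

Let $\F^i_t$ be generated by $(Y_i(u),A_i(u))_{u\leq t}$, and let $\F_t=\bigvee_i\F^i_t$. Write $\pi_t$ for the conditional law of $\theta$ given $\F_t$, and set
$$
C_{ij}=\Cov_{\pi_t}(\theta_i,\theta_j),\qquad D_{ij}=\Var_{\pi_t}\big(\E_{\pi_t}[\theta_i|\theta_j]\big),\qquad c_i=\Var(\theta_i|\F^i_t).
$$
Note that $D_{jj}=C_{jj}$. Finally let $v=\sum_i\Var(\theta_i)$.

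\begin{prop}\label{prop:main}
In this setting, $\delta_\lambda(Y(T))\geq R-\varepsilon v$, where
\begin{equation}\label{eq:R}
R=\frac12\sum_{i\neq j}\lambda_i^2\lambda_j^2\;\E\int_0^TA_iA_j\,(C_{ij}-D_{ij})\,dt .
\end{equation}
\end{prop}

We first identify the posterior. Let $\PP_0$ be the law of the observations when $\theta$ is replaced by $0$. By the Cameron--Martin formula and optional stopping, the conditional law given $\theta$ of the $i$-th observation up to time $t$ has density
\begin{equation}\label{eq:lik}
\exp\Big(\theta_iY_i(t)-\tfrac12\theta_i^2\big(\varepsilon+r_i(t)\big)\Big)
\end{equation}
with respect to $\PP_0$. The $n$ observations are conditionally independent given $\theta$.

For type (G), the time $r_i(t)$ is deterministic. For type (B) we have $\theta_i^2=1$, so $r_i(t)$ cancels from Bayes' formula. Put $s_i(t)=\varepsilon+r_i(t)$ for type (G) and $s_i(t)=0$ for type (B). Then $s(t)$ is deterministic and
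$$
\pi_t=\mu_{Y(t),s(t)} .
$$
So the mean of $\pi_t$ is $m(t,Y(t))$, where $m(t,x)=\nabla_x\log L(x,s(t))$, and $C_{ij}=\partial_jm_i(t,Y(t))$. In the same way $\E[\theta_i|\F_t^i]$ is a function $\bar m_i(t,Y_i(t))$, and $c_i=\bar m_i'(t,Y_i(t))$. Primes always denote spatial derivatives. Since $\mu$ has finite support, $m$, $\bar m_i$ and their spatial derivatives of each order are bounded uniformly in $t$.

The next lemma averages out the random stopping, in the spirit of Gy\"ongy's Markovian projection \cite{Gyo86}.

\begin{lem}\label{lem:velocity}
There are functions $\alpha_i(t,x_i)\in[0,1]$ and $b_i(t,x_i)$, with $\alpha_i'$ bounded, such that the following hold.
\begin{enumerate}
\item[(i)] Given $(\theta,Y(t))$, the variables $A_i(t)$ are independent, with means $\alpha_i(t,Y_i(t))$.
\item[(ii)] The process $Y$ has the regular velocity $K$, and the process $Y_i$ has the regular velocity $\bar K_i$, where
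\begin{equation}\label{eq:K}
K_i=\frac{\lambda_i^2}{2}(\alpha_im_i-b_i),\qquad \bar K_i=\frac{\lambda_i^2}{2}(\alpha_i\bar m_i-b_i).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $\gamma_s$ be the centered Gaussian density of variance $s$. By \eqref{eq:lik}, the density of $Y_i(t)$ given $\theta$ has the form $e^{\theta_ix-s_i(t)\theta_i^2/2}k_i(t,x)$. The part of this density on which $A_i(t)=1$ has the same form, with $k_i$ replaced by a function $\tilde k_i$. For type (G), $k_i=\gamma_{s_i(t)}$ and $\tilde k_i=A_i(t)k_i$. For type (B),
\begin{align*}
k_i(t,x)&=\E_0\big[e^{-(\varepsilon+r_i(t))/2}\,\gamma_\varepsilon\big(x-\xi_i(r_i(t))\big)\big],\\
\tilde k_i(t,x)&=\E_0\big[A_i(t)\,e^{-(\varepsilon+r_i(t))/2}\,\gamma_\varepsilon\big(x-\xi_i(r_i(t))\big)\big].
\end{align*}
Set $\alpha_i=\tilde k_i/k_i$ and $b_i=\tilde k_i'/k_i$. The ratio $\alpha_i$ does not depend on $\theta$, and (i) follows from conditional independence.

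Regularity is clear for type (G), since $s_i\geq\varepsilon$. For type (B), write $k_i=\gamma_\varepsilon\ell$ and $\tilde k_i=\gamma_\varepsilon\tilde\ell$. Then $\tilde\ell\leq\ell$, and both functions are nonnegative mixtures of exponentials $e^{xy/\varepsilon}$ with $|y|\leq M$, where $M$ bounds the stopped path. Their derivatives of order $d$ are therefore at most $(M/\varepsilon)^d\ell$ in absolute value. It follows that $\alpha_i=\tilde\ell/\ell$ and $b_i+x\alpha_i/\varepsilon=\tilde\ell'/\ell$ are bounded, together with their derivatives of each order, uniformly in $t$. Hence $K$ and $\bar K_i$ are regular.

For $\varphi\in C_c^\infty(\R^n)$, It\^o's formula and (i) give
\begin{align*}
\E\varphi(Y(t))-\E\varphi(Y(0))&=\sum_i\lambda_i^2\int_0^t\E\big[A_i\big(\theta_i\,\partial_i\varphi+\tfrac12\partial_i^2\varphi\big)\big]du\\
&=\sum_i\lambda_i^2\int_0^t\E\big[\alpha_i\big(m_i\,\partial_i\varphi+\tfrac12\partial_i^2\varphi\big)\big]du .
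\end{align*}
The density of $Y(u)$ is $p(x)=L(x,s(u))\prod_ik_i(u,x_i)$, and it satisfies $\partial_i(\alpha_ip)=(\alpha_im_i+b_i)p$. Integrating the second-order term by parts, we obtain \eqref{eq:continuity} with the field $K$. The same computation for the single coordinate $Y_i$ gives $\bar K_i$.
\end{proof}

The second lemma compares what is learned about $\theta_j$ from its own observation with what is learned from all of them. It is a stopped form of Duncan's identity \cite{Dun70}. The factor $A_j$ on the right side is essential.

\begin{lem}\label{lem:info}
For every $j$,
$$
\lambda_j^2\,\E\int_0^TA_jc_j\,dt\ \leq\ \sum_{i=1}^n\lambda_i^2\,\E\int_0^TA_iA_jD_{ij}\,dt+\varepsilon v .
$$
\end{lem}

\begin{proof}
The innovations $M_i(t)=Y_i(t)-Y_i(0)-\int_0^t\lambda_i^2A_im_i\,du$ are continuous $(\F_t)$-martingales. They have brackets $d\langle M_i\rangle=\lambda_i^2A_i\,dt$ and zero cross brackets. It\^o's formula applied to Bayes' formula gives $d\pi_t(\vartheta)=\pi_t(\vartheta)\sum_i(\vartheta_i-m_i)\,dM_i$. Summing over all $\vartheta$ with $\vartheta_j=a$, we get
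$$
d\pi_t(\theta_j=a)=\pi_t(\theta_j=a)\sum_i\big(\E_{\pi_t}[\theta_i|\theta_j=a]-m_i\big)\,dM_i .
$$
Let $H_t$ be the entropy of $\theta_j$ under $\pi_t$. By It\^o's formula again,
$$
H_t+\frac12\sum_i\lambda_i^2\int_0^tA_iD_{ij}\,du
$$
is a local martingale. It is bounded on $[0,T]$, so it is a martingale.

The time $\rho=\tau_j/\lambda_j^2$ is a stopping time of $(\F^j_t)$, and $A_j(t)=\one_{\{t<\rho\}}$. Optional stopping gives
$$
H(\theta_j|\F_\rho)=H(\theta_j|Y(0))-\frac12\sum_i\lambda_i^2\,\E\int_0^TA_iA_jD_{ij}\,dt .
$$
The same argument, applied to the $j$-th observation alone, gives
$$
H(\theta_j|\F^j_\rho)=H(\theta_j|Y_j(0))-\frac12\lambda_j^2\,\E\int_0^TA_jc_j\,dt .
$$
Since $\F^j_\rho\subset\F_\rho$, the first of these two entropies is at most the second. It remains to note that
$$
H(\theta_j|Y_j(0))-H(\theta_j|Y(0))\leq I(\theta;Y(0))\leq\frac12\sum_i\log\big(1+\varepsilon\Var(\theta_i)\big)\leq\frac{\varepsilon v}{2}.
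$$
The middle inequality is the Gaussian maximum entropy bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Extend $Y$ to $t\in[-\varepsilon,0]$ by $Y(t)=(\varepsilon+t)\theta+\sqrt\varepsilon Z$. On this interval $Y$ has the regular velocity $K(t,x)=\E[\theta|Y(t)=x]$. Its Jacobian matrix is $(\varepsilon+t)/\varepsilon$ times the covariance matrix of a tilt of $\mu$, so all its entries are nonnegative. On $[0,T]$ we use the field \eqref{eq:K}, for which
\begin{equation}\label{eq:offdiag}
\partial_jK_i=\tfrac12\lambda_i^2\,\alpha_i\,\partial_jm_i\geq0\qquad(i\neq j).
\end{equation}

Let $\Psi_t$ be the flow started at time $-\varepsilon$, and let $\Phi_t(z)=\Psi_t(\sqrt\varepsilon z)$. Then $\Phi_t(Z)$ has the law of $Y(t)$. Put $w(t)=D\Phi_t(Z)\lambda$. By \eqref{eq:positive}, $D\Phi_t(z)\lambda$ has positive entries for every $z$, we have $w_i(0)\geq\sqrt\varepsilon\lambda_i$, and $\log w_i(T)$ has integrable negative part.

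We now take expectations in \eqref{eq:coop} for $t\in[0,T]$. For $i\neq j$, use \eqref{eq:offdiag}, the inequality $\sqrt{\alpha_i\alpha_j}\geq\alpha_i\alpha_j$, and Lemma \ref{lem:velocity}(i):
$$
\lambda_i\lambda_j\,\E\sqrt{\partial_jK_i\;\partial_iK_j}=\tfrac12\lambda_i^2\lambda_j^2\,\E\big[\sqrt{\alpha_i\alpha_j}\,C_{ij}\big]\geq\tfrac12\lambda_i^2\lambda_j^2\,\E[A_iA_jC_{ij}].
$$
For the diagonal terms, \eqref{eq:K} gives
$$
\partial_iK_i=\bar K_i'+\tfrac12\lambda_i^2\big(\alpha_i'(m_i-\bar m_i)+\alpha_i(C_{ii}-c_i)\big).
$$
The term containing $\alpha_i'$ has mean zero, because $\E[m_i|Y_i(t)]=\bar m_i$. By \eqref{eq:1d}, the term $\bar K_i'$ integrates to $h(Y_i(T))-h(Y_i(0))$. Therefore
\begin{align*}
\sum_i\lambda_i^2\,\E\log\frac{w_i(T)}{\lambda_i}\geq{}&\log\sqrt\varepsilon+\sum_i\lambda_i^2\big(h(Y_i(T))-h(Y_i(0))\big)\\
&+\frac12\,\E\int_0^T\Big(\sum_{i,j}\lambda_i^2\lambda_j^2A_iA_jC_{ij}-\sum_j\lambda_j^4A_jc_j\Big)dt .
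\end{align*}
Multiply the inequality of Lemma \ref{lem:info} by $\lambda_j^2/2$ and sum over $j$. Since $D_{jj}=C_{jj}$, this shows that the second line is at least $R-\varepsilon v/2$. Moreover $\Var(Y_i(0))\leq\varepsilon(1+\varepsilon v)$, so $h(Y_i(0))\leq h(Z_1)+\log\sqrt\varepsilon+\varepsilon v/2$. Hence
$$
h(Z_1)+\sum_i\lambda_i^2\Big(\E\log\frac{w_i(T)}{\lambda_i}-h(Y_i(T))\Big)\geq R-\varepsilon v .
$$
Proposition \ref{prop:transport}, applied to $\Phi_T$, completes the proof.
\end{proof}

\section{Entropy power inequalities for marginal entropies}
\label{sec:marginal}

We now give a condition under which the remainder is nonnegative. Say that a finitely supported law has {\it contracting regressions} if, for all $i\neq j$, the function $\psi(a)=\E[\theta_i|\theta_j=a]$ satisfies
$$
0\leq\psi(b)-\psi(a)\leq b-a\qquad\text{for all } a<b \text{ in the support of }\theta_j .
$$

\begin{coro}\label{cor:contract}
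In the setting of Proposition \ref{prop:main}, suppose that every tilt \eqref{eq:tilt} of $\mu$ has contracting regressions. Then $\delta_\lambda(Y(T))\geq-\varepsilon v$.
\end{coro}

\begin{proof}
Let $\psi$ be the regression of $\theta_i$ on $\theta_j$ under $\pi_t$. Then
$$
C_{ij}-D_{ij}=\Cov_{\pi_t}\big(\psi(\theta_j),\,\theta_j-\psi(\theta_j)\big).
$$
Both arguments are nondecreasing functions of $\theta_j$, so this covariance is nonnegative. Hence $R\geq0$.
\end{proof}

By Lemma \ref{lem:delta}(i), the next statement contains Theorem \ref{thm:ising} and its extension \eqref{eq:nonlinear}.

\begin{coro}\label{cor:ising}
If $X$ is as in Theorem \ref{thm:ising}, then $\delta_\lambda(X)\geq0$ for every $\lambda$.
\end{coro}

\begin{proof}
Take $\theta=\sigma$, with law $\mu$. Under any tilt in which $\sigma_j$ is not constant, $\psi(1)-\psi(-1)$ is nonnegative by the FKG inequality, and it is at most $2$ because $|\psi|\leq1$. So Corollary \ref{cor:contract} applies. It remains to approximate the given channels by stopped Brownian observations.

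{\it Step 1: the copula of $X$.} Let $\bar q_i=(q_i^++q_i^-)/2$, with distribution function $\bar F_i$. Write $q_i^\pm=(1\pm\beta_i)\bar q_i$. By \eqref{eq:MLR}, $\beta_i$ is nondecreasing on $\{\bar q_i>0\}$. Let $\nu_i$ be the law of $\beta_i$ under $\bar q_i$. This is a centered law on $[-1,1]$, which we call the {\it profile} of the channel.

The function $\beta_i\circ\bar F_i^{-1}$ agrees almost everywhere with the quantile function $Q_{\nu_i}$. Hence $U=(\bar F_i(X_i))_i$ has density
\begin{equation}\label{eq:profile}
\sum_{\vartheta\in\{-1,1\}^n}\mu(\vartheta)\prod_{i=1}^n\big(1+\vartheta_iQ_{\nu_i}(u_i)\big),\qquad u\in(0,1)^n .
\end{equation}
Almost surely $X_i=\bar F_i^{-1}(U_i)$, and $\bar F_i^{-1}$ is strictly increasing. So $X$ and $U$ have the same copula.

If the profiles converge weakly, their quantile functions converge almost everywhere, and the densities \eqref{eq:profile} converge in $L^1$. By Lemma \ref{lem:delta}(ii), for fixed $\mu$ the deficit is thus an upper semicontinuous function of $(\nu_1,\dots,\nu_n)$. Centered laws with finite support in $(-1,1)$ are dense among the centered laws on $[-1,1]$. It is therefore enough to treat the density \eqref{eq:profile} when each $\nu_i$ is of this kind.

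{\it Step 2: embedding a profile.} The profile depends only on the channel, so to compute it we may let $\sigma_i$ be a fair spin. Then $\tanh\xi_i(r)$ is the posterior mean of $\sigma_i$. It is a continuous martingale that starts at $0$ and tends to $\pm1$.

We stop it as in Dubins' construction \cite{Dub68}. Split the support of $\nu_i$ into its least point and the remaining points. Run the martingale until it reaches the conditional mean of one of these two parts. By optional stopping, each part is selected with its $\nu_i$-probability. Condition $\nu_i$ on the selected part, and repeat until a single point is left.

This defines an almost surely finite stopping time $\tau_i^*$ such that $\tanh\xi_i(\tau_i^*)$ has law $\nu_i$. Up to that time the martingale stays in the convex hull of the support of $\nu_i$, so the stopped path of $\xi_i$ is bounded.

{\it Step 3: passage to the limit.} Use the construction of Section \ref{sec:main} with $\tau_i=\tau_i^*\wedge k$ and $\varepsilon=1/k$, all indices being of type (B). Call its final value $V^k$. Corollary \ref{cor:contract} gives $\delta_\lambda(V^k)\geq-n/k$.

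By \eqref{eq:lik}, the channel from $\sigma_i$ to $V_i^k$ has likelihood ratio $e^{2x}$. It therefore satisfies \eqref{eq:MLR}, and its profile is the law of $\tanh V_i^k$ for a fair spin. Since $V_i^k\to\xi_i(\tau_i^*)$ almost surely, this profile converges to $\nu_i$. The semicontinuity from Step 1 now gives the result.
\end{proof}

We turn to the second family.

\begin{defn}\label{def:Lnat}
Let $\mathbb{G}$ be $\R$, or $\kappa\Z$ with $\kappa>0$. A function $p\geq0$ on $\mathbb{G}^n$ is log-$L^\natural$-concave if
\begin{equation}\label{eq:Lnat}
p(x)p(y)\leq p\big((x+d\one)\wedge y\big)\,p\big(x\vee(y-d\one)\big)
\end{equation}
for all $x,y\in\mathbb{G}^n$ and all $d\in\mathbb{G}$ with $d\geq0$.
\end{defn}

The case $d=0$ is log-supermodularity, and the class is closed under products. It contains every log-concave function of one coordinate. Indeed, the numbers $(x_i+d)\wedge y_i$ and $x_i\vee(y_i-d)$ lie between $x_i$ and $y_i$ and have sum $x_i+y_i$. The class also contains $e^{-W(x_i-x_j)}$ for convex $W$, since this function is log-supermodular and invariant under translation along $\one$. Hence it contains the weights \eqref{eq:gradient}, and it is closed under the tilts \eqref{eq:tilt} and under restriction to boxes.

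The following lemma is a form of the usual stochastic comparison of gradient fields with shifted boundary conditions.

\begin{lem}\label{lem:Lnat}
A finitely supported log-$L^\natural$-concave law $p$ on $(\kappa\Z)^n$ has contracting regressions.
\end{lem}

\begin{proof}
Let $p_a$ and $p_b$ be the conditional laws given $\theta_j=a$ and $\theta_j=b$, where $a<b$. Taking $d=0$ in \eqref{eq:Lnat} gives $p_a(x)p_b(y)\leq p_a(x\wedge y)p_b(x\vee y)$. By Holley's inequality, $\psi(a)\leq\psi(b)$.

Now take $d=b-a$ and let $\tilde p(z)=p_a(z-d\one)$. Both $\tilde p$ and $p_b$ are supported on $\{z_j=b\}$. Inequality \eqref{eq:Lnat} with $x=z-d\one$ reads
$$
p_b(y)\,\tilde p(z)\leq p_b(y\wedge z)\,\tilde p(y\vee z).
$$
By Holley's inequality, $\psi(b)\leq\psi(a)+d$.
\end{proof}

The last corollary contains Theorem \ref{thm:gradient} and its extension \eqref{eq:nonlinear}, again by Lemma \ref{lem:delta}(i).

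\begin{coro}\label{cor:gradient}
If $V$ is as in Theorem \ref{thm:gradient}, then $\delta_\lambda(V)\geq0$ for every $\lambda$.
\end{coro}

\begin{proof}
First let $\theta$ have a finitely supported log-$L^\natural$-concave law on $(\kappa\Z)^n$, and let $V_i=\theta_i+a_iZ_i$ with $a_i>0$. For small $\varepsilon$, take $\tau_i=a_i^{-2}-\varepsilon$, so that all indices are of type (G). Then $(a_i^2Y_i(T))_i$ has the law of $V$. Lemma \ref{lem:Lnat} applies to every tilt, so Corollary \ref{cor:contract} gives $\delta_\lambda(V)\geq-\varepsilon v$. Letting $\varepsilon\to0$, we obtain $\delta_\lambda(V)\geq0$.

The remaining cases follow from Lemma \ref{lem:delta}(ii). For (b) with Gaussian noise, condition $\theta$ on growing boxes.

For (b) with uniform noise, let $F_{i,a}$ be the distribution function of $\theta_i+aZ_i$, let $F_i$ be that of $\theta_i+\eta_i$, and let $\Gamma$ be that of $Z_1$. As $a\to0$,
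$$
F_{i,a}(\theta_i+aZ_i)\to F_i(\theta_i+\Gamma(Z_i))\qquad\text{almost surely}.
$$
So the copula of $\theta+aZ$ converges to that of $\theta+\eta$.

For (a), restrict the density of $V$ to the points of $(\kappa\Z)^n$ in a box, and normalize. This gives a finitely supported log-$L^\natural$-concave law. A log-concave density is bounded and almost everywhere continuous, so its Riemann sums on boxes converge. We can therefore choose such lattice vectors $\theta^k$ with $\theta^k\to V$ in law. Then also $\theta^k+Z/k\to V$ in law.
\end{proof}

\section{Final remarks and comparison with earlier work}
\label{sec:final}

\subsection{On the hypotheses}

In Theorem \ref{thm:ising}, it is not enough that $X_i$ be stochastically increasing in $\sigma_i$. Let $\chi$ be uniform on $\{0,1\}$, let $U_1$ be uniform on $[0,1]\cup[2,3]\cup[4,5]$, and let $U_2$ be uniform on $[0,\frac14]$, all independent. Put $X_i=\chi+U_i$. Then $X_1$ is uniform on $[0,6]$, while $X_1+X_2$ lies in four intervals of total length $5$. So even $h(X_1+X_2)\geq h(X_1)$ fails.

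The conditional inequality of \cite{MMR25} holds for $\R^d$-valued summands, but Theorem \ref{thm:gradient} cannot be extended in this way. Take
$$
X=(Z_1,Z_2),\qquad Y=(Z_2+aZ_3,\ Z_1+aZ_4).
$$
The joint density on $\R^4$ has the form \eqref{eq:gradient}. The covariance matrix of $X+Y$ has determinant $4a^2+a^4$. Thus $h(X+Y)\to-\infty$ as $a\to0$, while $h(X)$ is fixed.

\subsection{Relation with the results of Rioul and of Hao and Jog}

Rioul's criterion for \eqref{eq:EPI}, as formulated in \cite[Section 6.1]{MMR25}, concerns the Gaussian perturbations $Y$ of the vector of summands. It requires the Fisher information matrix of $Y$, minus the diagonal matrix of marginal Fisher informations, to be negative semidefinite. If $p$ is the density of $Y$, the $i$-th diagonal entry of this difference is $\E\Var(\partial_i\log p(Y)\,|\,Y_i)$. The criterion therefore forces $\partial_i\log p$ to depend on $y_i$ alone, and so forces independence. In this matrix form it covers none of our dependent examples.

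On the other hand, the mutual information inequality on which \cite{Rio11} is based does extend to our setting. Let $\theta$ be a log-supermodular spin system, or a log-$L^\natural$-concave field on $\Z^n$ with finite variances, and let $a_i>0$. Applying $\delta_\lambda\geq0$ to $X_i=a_i\theta_i+Z_i$ and $f(x)=\langle\lambda,x\rangle$ gives
$$
I\Big(\theta;\ \sum_i\lambda_ia_i\theta_i+Z_1\Big)\ \geq\ \sum_i\lambda_i^2\,I(\theta_i;\ a_i\theta_i+Z_1).
$$

Hao and Jog \cite{HJ18} proved that $h(n^{-1/2}\sum_iX_i)\geq h(X)/n$ for densities invariant under sign changes of the coordinates. For log-supermodular densities, \cite{MMR25} obtains this bound with $h(X)$ replaced by the smaller erasure entropy. Under the hypotheses of Theorem \ref{thm:ising} or Theorem \ref{thm:gradient}, we get the stronger conclusion
$$
h\Big(\frac{X_1+\dots+X_n}{\sqrt n}\Big)\ \geq\ \frac1n\sum_{i=1}^nh(X_i)\ \geq\ \frac{h(X)}n .
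$$

\subsection{General log-supermodular densities}

We have not proved \eqref{eq:EPI} for every log-supermodular density on $\R^n$. Proposition \ref{prop:main} holds for every finitely supported log-supermodular $\theta$, but in general the regressions are only nondecreasing and need not be contracting.

Relabeling the values of $\theta$ does not always help. Let $\theta_1$ take three values, with successive gaps $d_1$ and $d_2$. Let $\theta_2$ take two values, with gap $d$, and be at its minimum exactly when $\theta_1$ is. Contraction of one regression requires $d\leq d_1$, and contraction of the other requires $d>d_1$. The general case therefore needs more than the pointwise comparison in Corollary \ref{cor:contract}.

\begin{thebibliography}{99}

\bibitem{AD78} R.~Ahlswede and D.~E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. {\em Z. Wahrsch. Verw. Gebiete}, 43:183--185, 1978.

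\bibitem{AGS08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{AC22} E.~Aras and T.~A. Courtade. Entropy inequalities and Gaussian comparisons. arXiv:2206.14182, 2022.

\bibitem{CS91} E.~A. Carlen and A.~Soffer. Entropy production by block variable summation and central limit theorems. {\em Comm. Math. Phys.}, 140:339--371, 1991.

\bibitem{Dub68} L.~E. Dubins. On a theorem of Skorohod. {\em Ann. Math. Statist.}, 39:2094--2097, 1968.

\bibitem{Dun70} T.~E. Duncan. On the calculation of mutual information. {\em SIAM J. Appl. Math.}, 19:215--220, 1970.

\bibitem{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\em Geom. Funct. Anal.}, 23:532--569, 2013.

\bibitem{FKG71} C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre. Correlation inequalities on some partially ordered sets. {\em Comm. Math. Phys.}, 22:89--103, 1971.

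\bibitem{Gyo86} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. {\em Probab. Theory Related Fields}, 71:501--516, 1986.

\bibitem{HJ18} J.~Hao and V.~Jog. An entropy inequality for symmetric random variables. In {\em Proc. IEEE Int. Symp. Inform. Theory}, 2018.

\bibitem{Hol74} R.~Holley. Remarks on the FKG inequalities. {\em Comm. Math. Phys.}, 36:227--231, 1974.

\bibitem{Joh04} O.~Johnson. A conditional entropy power inequality for dependent variables. {\em IEEE Trans. Inform. Theory}, 50:1581--1583, 2004.

\bibitem{KM12} Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. {\em Math. Ann.}, 354:827--862, 2012.

\bibitem{MMR25} M.~Madiman, J.~Melbourne, and C.~Roberto. A quantitative entropy power inequality for dependent random vectors. arXiv:2512.19002, 2025.

\bibitem{MMR25b} M.~Madiman, J.~Melbourne, and C.~Roberto. Four function theorems through optimal transport and entropic analogs. arXiv:2512.19003, 2025.

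\bibitem{MS19} S.~Morris and P.~Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

\bibitem{Mur03} K.~Murota. {\em Discrete Convex Analysis}. SIAM, 2003.

\bibitem{Rio11} O.~Rioul. Information theoretic proofs of entropy power inequalities. {\em IEEE Trans. Inform. Theory}, 57:33--55, 2011.

\bibitem{Rio17} O.~Rioul. Yet another proof of the entropy power inequality. {\em IEEE Trans. Inform. Theory}, 63:3595--3599, 2017.

\bibitem{RSTU} E.~Robeva, B.~Sturmfels, N.~Tran, and C.~Uhler. Maximum likelihood estimation for totally positive log-concave densities. arXiv:1806.10120, 2018.

\bibitem{Sha48} C.~E. Shannon. A mathematical theory of communication. {\em Bell System Tech. J.}, 27:379--423, 623--656, 1948.

\bibitem{Sta59} A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. {\em Information and Control}, 2:101--112, 1959.

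\bibitem{Tak96} S.~Takano. The inequalities of Fisher information and entropy power for dependent variables. In {\em Probability Theory and Mathematical Statistics (Tokyo, 1995)}. World Scientific, 1996.

\bibitem{VG06} S.~Verd\'u and D.~Guo. A simple proof of the entropy-power inequality. {\em IEEE Trans. Inform. Theory}, 52:2165--2166, 2006.

\end{thebibliography}

\end{document}
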